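# Exact last-iterate exponents of the variance reduced forward-reflected-backward method on bilinear games

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the last-iterate rate of the variance reduced forward-reflected-backward method of Alacaoglu, Malitsky and Cevher on unconstrained bilinear games, in the worst case over all dimensions. With $L$-Lipschitz components and snapshot probability $p$, the critical constant step size for mean-square convergence is $p/(L\sqrt{\max\{2,1+2p\}})$. For every smaller step size and any $n\ge2$ components, possibly nonlinear and nonmonotone, the worst expected squared residual after $K$ iterations is $K^{-\alpha+o(1)}$. The exponent $\alpha\in(0,1)$ solves an explicit scalar equation. If every component is itself bilinear and their number is unrestricted, the worst case is $K^{-(1+\alpha)/2+o(1)}$. Thus the deterministic rate $1/K$ is lost, and linearity of the components recovers exactly half of the loss in the exponent.

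**Keywords** Variational inequalities · Variance reduction · Last iterate · Bilinear games · Lower bounds

## 1 Introduction

We consider the unconstrained variational inequality

$$\text{find } z^*\in\mathbb R^d:\quad F(z^*)=0,\qquad F=\frac1n\sum_{i=1}^nF_i,\tag{1}$$

with monotone $F$ and $L$-Lipschitz components $F_i$. The main example is the game

$$\min_x\max_y\ \frac1n\sum_{i=1}^n\langle A_ix,y\rangle,\qquad F_i(x,y)=(A_i^\top y,-A_ix),\quad \|A_i\|\le L.\tag{2}$$

Alacaoglu, Malitsky and Cevher [2] introduced VR-FoRB, a variance reduced version of the forward-reflected-backward method [11]. For step sizes $\tau<(1-\sqrt{1-p})/(2L)$, they proved almost sure convergence of the iterates and an $O(1/K)$ rate for the gap at their average. They also used (2) to test numerically whether the step size can be increased.

Their analysis gives no rate for the iterates themselves without strong monotonicity. The deterministic method satisfies $\|F(z_K)\|^2=O(1/K)$ [5], and variance reduction is designed to recover deterministic rates, so one might expect the same bound here. We show that it fails already for (2), and we find the correct exponent.

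**Contributions** For constant step sizes and bilinear $F$, we obtain three results.

- We find the critical step size for mean-square convergence. As $p\to0$, its ratio to the bound in [2] tends to $2\sqrt2$.
- Below this step size, we find the exact last-iterate exponent $\alpha$ for Lipschitz components and every $n\ge2$. The lower bound holds with probability tending to one. For $p\le1/2$, the exponent takes every value in $(0,1)$ as the step size varies.
- For the games (2), the exact exponent in the worst case over $n$ is $(1+\alpha)/2$. A polynomial loss occurs already for $n=2$.

The hard instances in the last two results depend on $K$, and their dimension grows with $K$. They satisfy the assumptions of [2], so they limit any last-iterate theorem in that setting.

### 1.1 Related works

For deterministic optimistic methods, the rate $1/K$ for the squared residual is tight on bilinear games [5, 7]. Step size thresholds of the deterministic method on rotations are computed in [14]. Other variance reduced algorithms improve the oracle complexity of [2], for the gap [1] and, through anchoring or regularization, for the residual [4, 16]. Our lower bounds concern the iterates of VR-FoRB and are not oracle lower bounds.

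The closest stochastic analogue is SGD in the interpolation regime. Upper bounds with a step-size-dependent exponent were proved in [3]. Later work obtained nearly optimal rates [13], and the rate $O(1/K)$ for least squares [6]. For games, the dependence of the exponent on the step size cannot be removed (see Table 1).

**Table 1** Worst-case $\mathbb E\|F(z_K)\|^2$ for unconstrained bilinear $F$ and a subcritical constant step size

| Method | Components | Rate | Reference |
|---|---|---|---|
| FoRB | full evaluations | $\Theta(1/K)$ | [5, 7] |
| VR-FoRB | bilinear, $n$ unrestricted | $K^{-(1+\alpha)/2+o(1)}$ | Theorems 3.2, 4.1 |
| VR-FoRB | Lipschitz, any $n\ge2$ | $K^{-\alpha+o(1)}$ | Theorems 3.1, 4.2 |

Several of our tools have precedents. Spectral recursions for second moments are standard for least squares [15]. Estimate (15) below is a quantitative bound of Katznelson–Tzafriri type [9]. Making a linear system autonomous by adding a translated time coordinate is an idea of Howland [8]. Extending a worst-case operator from finitely many points is common in performance estimation [12].

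### 1.2 Preliminaries and notation

We write $\mathbf i$ for the imaginary unit and put $q=1-p$ and $\kappa=(2-p)/p^2$, with $0^0=1$. Constants $C,c_0>0$ may change between occurrences. They never depend on $K$ or the dimension, and in Sect. 3 they do not depend on $n$.

We use Kirszbraun's theorem [10]: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

**Assumption 1**

- (a) Each $F_i:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz.
- (b) $F(z)=S(z-z^*)$, where $S^\top=-S$.
- (c) $\|z_0-z^*\|\le1$.

## 2 Algorithm

For problem (1), the method of [2] reads as follows.

> **Algorithm 1** VR-FoRB
>
> Choose $p\in(0,1]$, $\tau>0$ and $z_0=w_0=w_{-1}$. For $k=0,1,\dots$:
>
> 1. Sample $i_k$ uniformly from $\{1,\dots,n\}$.
> 2. Set $z_{k+1}=z_k-\tau F(w_k)-\tau\big(F_{i_k}(z_k)-F_{i_k}(w_{k-1})\big)$.
> 3. Set $w_{k+1}=z_{k+1}$ with probability $p$, and $w_{k+1}=w_k$ otherwise.

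Our results depend on the parameters through

$$h=\tau L,\qquad h_*=\frac{p}{\sqrt{\max\{2,1+2p\}}},\qquad \sigma=\frac{\kappa h^2}{1-h^2/p}.\tag{3}$$

As $h$ increases from $0$ to $p/\sqrt2$, the number $\sigma$ increases from $0$ to $1$. Define

$$H(\beta)=\sup_{c>0}\int_0^1ce^{-c(1-x)}x^{-\beta}\,dx,\qquad 0\le\beta<1.\tag{4}$$

**Lemma 2.1** *For $\sigma\in(0,1)$, the equation $\sigma H(\alpha)=1$ has a unique solution $\alpha(\sigma)$. The map $\sigma\mapsto\alpha(\sigma)$ is a continuous decreasing bijection of $(0,1)$, and*

$$\frac\sigma e\le1-\alpha(\sigma)\le\frac{\sigma}{e(1-\sigma)}.\tag{5}$$

The proof is in the appendix.

**Remark 2.1** The default step size $\tau=p/(4L)$ of [2] gives $\sigma=(2-p)/(16-p)$. As $p\to0$, the loss $1-\alpha$ tends to a number between $1/(8e)$ and $1/(7e)$.

## 3 Convergence analysis

In all proofs we translate and rescale so that $z^*=0$, $\tau=1$ and $L=h$. After complexification, $F=\mathbf i\Omega$, where $\Omega$ is Hermitian and $\|\Omega\|\le h$. We call its eigenvalues *frequencies*.

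Let $r_k=z_k-w_{k-1}$ and $s_k=(r_k,w_{k-1})$. Let $B_k\in\{0,1\}$ be the coin that decides whether $w_k$ is refreshed. Since $r_0=0$, we may add an independent coin $B_0$. The algorithm becomes

$$w_k=w_{k-1}+B_kr_k,\qquad r_{k+1}=(1-B_k)r_k-\mathbf i\Omega(w_k+r_k)-\xi_k,\tag{6}$$

where $\xi_k=(F_{i_k}-F)(z_k)-(F_{i_k}-F)(w_{k-1})$. Given all coins and all earlier indices, $\xi_k$ has mean zero. Moreover,

$$\mathbb E\|\xi_k\|^2\le h^2\mathbb E\|r_k\|^2-\mathbb E\|\Omega r_k\|^2.\tag{7}$$

The *free process* is (6) with $\xi_k=0$. We first study it for a scalar $\Omega=\omega$. Put $a=|w|^2$, $b=|r|^2$ and $u+\mathbf iv=r\bar w$. For real $\omega$, their expectations after one step are

$$\begin{aligned}
a'&=a+p(b+2u),\\
b'&=qb-2q\omega v+\omega^2\big(a+(1+3p)b+(2+2p)u\big),\\
u'&=qu+\omega v,\\
v'&=qv-\omega\big(a+2pb+(1+2p)u\big).
\end{aligned}\tag{8}$$

**Lemma 3.1** *Let $\omega$ be real with $\delta_\omega:=\frac12\big(p^2-(1+2p)\omega^2\big)>0$. The form*

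$$Q_\omega(r,w)=b+(2-p)u+\omega v+\Big(1-\frac p2-\frac{\omega^2}{2p}\Big)a$$

*is positive definite, and a free step from $s=(r,w)$ to $s'$ satisfies*

$$\mathbb EQ_\omega(s')=Q_\omega(s)-\delta_\omega|r|^2.\tag{9}$$

*If $h<h_*$, then $\mathbb E\|s_t\|^2\le Ce^{-c_0\omega^2t}\|s_0\|^2$ uniformly over $|\omega|\le h$.*

*Proof* Substituting (8) gives (9). The determinant of the form is $\big(p^2(2-p)-(2+p)\omega^2\big)/(4p)$. It is positive because $2+p\le(2-p)(1+2p)$.

For $|\omega|\le h<h_*$, the forms are uniformly equivalent to $\|s\|^2$, and $\delta_\omega\ge\delta_h>0$. By (6), $|\omega||w|\le|r'|+3|r|$. Hence two applications of (9) decrease $\mathbb EQ_\omega$ by at least $c_0\omega^2\mathbb EQ_\omega$. □

The next lemma, proved in the appendix, describes small frequencies.

**Lemma 3.2** *Start the free process at $(1,0)$ or $(0,1)$, and let $\vartheta=1-p/2$. There is a real $\lambda=\lambda(\omega)$ for which the following hold as $\omega\to0$, uniformly in $t\ge0$.*

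*(a) For real $\omega$, we have $\lambda=1-\omega^2+O(|\omega|^3)$, $\mathbb E|z_t|^2=(1+O(|\omega|))\lambda^t$, and*

$$\mathbb E|r_t|^2=|r_0|^2q^t+(\kappa+O(|\omega|))\,\omega^2\lambda^t+O(|\omega|\vartheta^t).$$

*(b) For complex $\omega$, we have $\lambda=1+2\operatorname{Im}\omega+O(|\omega|^2)$, $\mathbb E|z_t|^2\le C\lambda^t$, and $\mathbb E|r_t|^2\le C(\vartheta^t+|\omega|^2\lambda^t)$.*

Use Lemma 3.2 near zero and Lemma 3.1 away from zero. For every initial state and every real $|\omega|\le h<h_*$, the free process then satisfies

$$\mathbb E|r_t|^2+\omega^2\mathbb E\|s_t\|^2\le\frac{C\|s_0\|^2}{t+1}.\tag{10}$$

### 3.1 Convergence rate for Lipschitz components

**Theorem 3.1** *Let Assumption 1 hold, $0<h<h_*$ and $0<\beta<\alpha(\sigma)$. Then $\mathbb E\|F(z_K)\|^2\le CL^2K^{-\beta}$ for all $K\ge1$, where $C$ depends only on $p,h,\beta$.*

The exponent has the following origin. A frequency $\omega$ loses squared norm at rate about $\omega^2$. Sampling noise returns up to a fraction $\sigma$ of this loss, at a frequency determined by the components. With $m$ iterations left, the most harmful frequency has the form $\sqrt{c/m}$, which leads to (4).

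*Proof* Write $\rho_k=\mathbb E\|r_k\|^2$. From the update rule, $\|F(w_k)\|\le\|r_{k+1}\|+(1+h)\|r_k\|$. Therefore

$$\mathbb E\|F(z_K)\|^2\le C(\rho_K+\rho_{K-1}).\tag{11}$$

It suffices to prove

$$\sum_{k=K-m}^K\rho_k\le C(m/K)^\beta,\qquad 1\le m\le K.\tag{12}$$

Let $R_\omega(t)$ be $\mathbb E|r_{t-1}|^2$ for the free process started at $(1,0)$. Let $R^0_\omega(t)$ be $\mathbb E|r_t|^2$ for the one started at $(0,1)$. Given the coins, the $\xi_j$ are martingale differences, and the coins that propagate $\xi_j$ are independent of it. Thus the coordinate along a unit eigenvector $e$ of frequency $\omega$ satisfies

$$\mathbb E|r_k^e|^2=R^0_\omega(k)|z_0^e|^2+\sum_{j<k}R_\omega(k-j)\,\mathbb E|\xi_j^e|^2.\tag{13}$$

Set $I_\omega(M)=\sum_{t=1}^{M-1}R_\omega(t)(1-t/M)^{-\beta}$. We claim that there are $\varepsilon>0$ and $m_0\ge1$ such that

$$I_\omega(M)\le C,\qquad(h^2-\omega^2)I_\omega(M)\le1-\varepsilon\qquad(M\ge m_0,\ |\omega|\le h).\tag{14}$$

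Since $(1-t/M)^{-\beta}\le t+1$, dominated convergence as $M\to\infty$ applies to geometrically decaying terms. For $\mu\ge0$, comparison with an integral gives

$$\sum_{t=1}^{M-1}\mu e^{-\mu(t-1)}(1-t/M)^{-\beta}\le e^{2\mu}H(\beta).$$

Taking $\mu=-\log\lambda$ in Lemma 3.2(a), we obtain

$$\limsup_{M\to\infty}\ \sup_{|\omega|\le\bar\omega}I_\omega(M)\le\frac1p+\kappa H(\beta)+O(\bar\omega).$$

The inequality $\sigma H(\beta)<1$ is equivalent to $h^2(1/p+\kappa H(\beta))<1$. This proves (14) for $|\omega|\le\bar\omega$, with $\bar\omega$ small.

For $\bar\omega\le|\omega|\le h$, Lemma 3.1 gives uniform geometric decay, and (9) gives $\sum_tR_\omega(t)=1/\delta_\omega$. Hence $I_\omega(M)\to1/\delta_\omega$ uniformly. Also $h<h_*$ implies $2h^2+(2p-1)\omega^2<p^2$, that is, $h^2-\omega^2<\delta_\omega$. This proves (14). The same estimates bound the corresponding sum for $R^0_\omega$ by $C$.

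Let $V_k=(K+m_0-k)^{-\beta}$. Multiply (13) by $(h^2-\omega^2)V_k$, and sum over $k\le K$ and an orthonormal eigenbasis. By (7) and (14),

$$\sum_{k\le K}V_k\mathbb E\|\xi_k\|^2\le CV_0+(1-\varepsilon)\sum_{k\le K}V_k\mathbb E\|\xi_k\|^2.$$

So the left side is at most $CV_0$. Summing (13) again with weights $V_k$ gives $\sum_{k\le K}V_k\rho_k\le CV_0$, which implies (12). □

### 3.2 Convergence rate for affine components

**Theorem 3.2** *Let Assumption 1 hold with all $F_i$ affine. Let $0<h<h_*$ and $\gamma<(1+\alpha(\sigma))/2$. Then $\mathbb E\|F(z_K)\|^2\le CL^2K^{-\gamma}$ for all $K\ge1$, where $C$ depends only on $p,h,\gamma$.*

The reason is that $\rho_k$ is now smooth on time scales below $\sqrt K$. The sum in (12) therefore cannot concentrate on its last terms.

*Proof* The matrices $\Sigma_k=\mathbb E s_ks_k^*$ obey a linear recursion $\Sigma_{k+1}=\mathcal T\Sigma_k$, with $\mathcal T=\mathcal U+\mathcal J$. Here $\mathcal U$ corresponds to a free step, and $\mathcal J\Sigma_k$ is the second moment matrix of $(\xi_k,0)$. We use the trace norm on Hermitian matrices. By the spectral theorem, the next two estimates need only be checked for $\Sigma=ss^*$.

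Let $Q$ be the sum of the forms $Q_\omega$ over the eigenbasis. Noise adds $\mathbb E\|\xi_k\|^2$ to (9). By (7) and $h^2-\omega^2<\delta_\omega$, each step, free or not, decreases $\mathbb EQ$ by at least $c_0\mathbb E\|r_k\|^2$. Hence

$$\sup_t\|\mathcal V^t\Sigma\|+\sum_{t\ge0}\|\mathcal J\mathcal V^t\Sigma\|\le C\|\Sigma\|\qquad\text{for }\mathcal V\in\{\mathcal T,\mathcal U\}.$$

Next, $\|s_{t+1}-s_t\|\le\|r_{t+1}\|+2\|r_t\|$. So (10) and Cauchy–Schwarz give

$$\|\mathcal U^t(I-\mathcal U)\|\le C(t+1)^{-1/2}.$$

We transfer this bound to $\mathcal T$. Consider the formal power series $\mathcal R=(I-x\mathcal T)^{-1}$ and $\mathcal G=(1-x)(I-x\mathcal U)^{-2}$. The two resolvent identities give

$$(1-x)\mathcal R^2=(\mathcal G+x\mathcal R\mathcal J\mathcal G)(I+x\mathcal J\mathcal R).$$

The coefficients of $\mathcal G$ are $\mathcal G_t=\mathcal U^t-t\,\mathcal U^{t-1}(I-\mathcal U)$, so $\|\mathcal G_t\|\le C\sqrt K$ for $t\le K$. Furthermore,

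$$\sum_{t=m}^{2m-1}t\|\mathcal J\mathcal U^{t-1}(I-\mathcal U)\Sigma\|\le Cm\|\mathcal U^{m-1}(I-\mathcal U)\Sigma\|\le C\sqrt m\,\|\Sigma\|.$$

Summing over dyadic $m$ yields $\sum_{t\le K}\|\mathcal J\mathcal G_t\Sigma\|\le C\sqrt K\|\Sigma\|$.

Thus the coefficients of $\mathcal G+x\mathcal R\mathcal J\mathcal G$ up to order $K$ have norm at most $C\sqrt K$. The norms of the coefficients of $(I+x\mathcal J\mathcal R)\Sigma$ sum to at most $C\|\Sigma\|$. The coefficient of $x^K$ in $(1-x)\mathcal R^2$ is $\mathcal T^K-K\mathcal T^{K-1}(I-\mathcal T)$. We conclude that

$$\|\mathcal T^{K-1}(I-\mathcal T)\|\le CK^{-1/2}.\tag{15}$$

Fix $\delta\in(0,1/2)$ and an integer $N\ge1/\delta$. Let $K$ be large and $m=\lfloor K^{1/2-\delta}\rfloor$. For $1\le t\le m$, write $\mathcal T^{K-Nt}(I-\mathcal T^t)^N$ as a product of $N$ factors $\mathcal T^k(I-\mathcal T^t)$, each with $k\ge K/(2N)$. By (15),

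$$\Big|\sum_{j=0}^N(-1)^j\binom Nj\rho_{K-jt}\Big|\le C(t/\sqrt K)^N\le C/K.$$

Isolate $\rho_K$, average over $t$, and apply (12):

$$\rho_K\le\frac{2^N}m\sum_{k=K-Nm}^K\rho_k+\frac CK\le CK^{-(1+\beta)/2+\delta}.$$

Now use (11), with $\beta$ close to $\alpha(\sigma)$ and $\delta$ small. □

## 4 Lower bounds

### 4.1 The step size

**Proposition 4.1** *Let $n$ be even and $h>h_*$. There is a game (2) with $x,y\in\mathbb R^2$ for which $\mathbb E\|F(z_k)\|^2$ is unbounded whenever $z_0\ne0$.*

*Proof* Choose $\omega>0$ with $0<\delta_\omega<h^2-\omega^2$. If $p\le1/2$, a small $\omega$ works. Otherwise take $\omega$ just below $p/\sqrt{1+2p}$.

Let $J$ be the rotation by $\pi/2$, and set $A_i=\omega I\pm\sqrt{h^2-\omega^2}\,J$, using each sign equally often. Then $\|A_i\|=h$, the frequencies are $\pm\omega$, and (7) is an equality. By (9), each step increases $\mathbb EQ$ by $(h^2-\omega^2-\delta_\omega)\rho_k$.

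Since $\omega\|w_{k-1}\|\le\|r_{k+1}\|+C\|r_k\|$, two steps multiply $\mathbb EQ$ by at least $1+c_0$. The claim follows from $\mathbb E\|w_k\|^2\le\max_{j\le k}\mathbb E\|z_j\|^2$ and $\|F(z)\|=\omega\|z\|$. □

### 4.2 Bilinear components

Put

$$\sigma_n=\frac{\kappa h^2}{1-(1-2/n)h^2/p}.$$

**Theorem 4.1** *Let $n$ be even, $0<h<h_*$ and $\gamma>(1+\alpha(\sigma_n))/2$. For every sufficiently large $K$, there are a game (2) and a unit vector $z_0$ such that $\mathbb E\|F(z_K)\|^2\ge L^2K^{-\gamma}$.*

**Remark 4.1** We have $1\le\sigma/\sigma_n\le1+2p/n$. By continuity of $\alpha$, the exponent in Theorem 3.2 is exact in the worst case over $n$.

The components must send noise to frequency $\sqrt{c/(K-k)}$ at iteration $k$, although they do not depend on $k$. We let the iterate carry a travelling wave packet whose position reveals $k$ to within roughly $\sqrt K$.

*Proof* **Construction.** Fix $\beta\in(\alpha(\sigma_n),1)$ and $\delta\in(0,1/10)$ with $(1+\beta)/2+4\delta<\gamma$. Since $\sigma_nH(\beta)>1$, there are $h_1<h$, $c>0$, $\varepsilon\in(0,1/2)$ and an integer $G$ such that

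$$\Gamma:=\kappa h_1^2\sum_{g=0}^G\Big[\Big(1-\frac2n\Big)h_1^2\sum_{t=1}^Gq^{t-1}\Big]^g\int_\varepsilon^{1-\varepsilon}ce^{-c(1-x)}x^{-\beta}dx>1.\tag{16}$$

Set $W=K^{1/2+\delta}$, $\Lambda=K^{1/2+3\delta}$ and $m_*=K^{1/2+4\delta}$. For integers $j\ge0$ with $j\Lambda\le K-\varepsilon m_*$, call $I_j=[j\Lambda,(j+1)\Lambda)$ a *stage*, and put $\omega_j=\sqrt{c/(K-j\Lambda)}$.

Let $E$ range over all sets of pairs $(j,a)$, where $j$ indexes a stage and $a\in\{1,\dots,n/2\}$ is a *label*. Let $\omega(E)=\omega_j$ for the largest $j$ occurring in $E$, and let $\omega(\emptyset)=\omega_0$. On $\bigoplus_EL^2(\mathbb R;\mathbb C)$, define

$$\Omega(f\otimes e_E)=(\omega(E)+P)f\otimes e_E,\qquad N_a(f\otimes e_E)=\sum_j1_{I_j}f\otimes e_{E\triangle\{(j,a)\}}.$$

Here $P$ multiplies the unitary Fourier transform $\hat f(\nu)$ by $\nu1_{|\nu|\le1/W}$. These operators are self-adjoint, with $\|N_a\|\le1$ and $\|\Omega\|\to0$.

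Let the $A_i$ be the $n$ operators $\Omega\pm h_1N_a$, and let $F_i=\mathbf iA_i$. For large $K$, we have $\|A_i\|\le h$. Start from $z_0=f_0\otimes e_\emptyset$, where $\hat f_0(\nu)=\sqrt W\phi(W\nu)$ for a fixed $\phi\in C_c^\infty(-1,1)$ of unit norm.

This yields a finite real game as follows. Compress the $A_i$ to the span of all products of at most $K+1$ of them applied to $z_0$. This does not change $F(z_K)$. Regard the span as a real space, on which the $A_i$ are symmetric. The isometry $z\mapsto(z,\mathbf iz)/\sqrt2$ intertwines $\mathbf iA_i$ with the component in (2).

**Expansion in paths.** In (6), $\xi_k=\pm\mathbf ih_1N_{a_k}r_k$, with independent uniform signs and labels. Multiply out the recursion, and call a time at which the noise term is selected a *jump*. Different sets of jumps carry different products of signs, so their contributions are orthogonal. Therefore

$$\mathbb E\|F(z_K)\|^2=\sum_{\text{paths}}\Big(\frac{2h_1^2}n\Big)^l\,\mathbb E\big\|g_l(\Omega)N_{a_l}\cdots g_1(\Omega)N_{a_1}g_0(\Omega)z_0\big\|^2.\tag{17}$$

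A path consists of jump times $k_1<\dots<k_l<K$ and their labels $a_1,\dots,a_l$. Put $k_0=0$, $k_{l+1}=K$ and $t_u=k_{u+1}-k_u$. For $l\ge1$, the $g_u$ are independent random polynomials given by the scalar free process:

- $g_0$ is $r_{t_0}$, starting from $(0,1)$;
- $g_u$ is $r_{t_u-1}$, starting from $(1,0)$, for $0<u<l$;
- $g_l$ is $\omega z_{t_l-1}$, starting from $(1,0)$.

We keep only the paths built from the following *rounds*. A round starts at a time $k$ with $m=K-k>m_*$, initially $k=0$. Its first jump has any label and occurs at a time $k'$ such that

$$\varepsilon m+G^2\le K-k'\le(1-\varepsilon)m,\qquad\operatorname{dist}\big([k',k'+G^2],\Lambda\mathbb Z\big)\ge WK^\delta.$$

At most $G$ further jumps follow. Each is within $G$ steps of the preceding jump and has a label different from the first one. The next round starts at the last jump, unless at most $m_*$ steps remain, in which case there are no more jumps.

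A kept path has a unique decomposition into $O(\log K)$ rounds. The jumps of a round lie in one stage, later than all previous stages, and the pair inserted by its first jump is never removed. Let $\omega^{(u)}$ be the frequency of the stage containing $k_u$. If each $N_{a_u}$ acted only through that stage, the vector in (17) would be $\psi_l\otimes e_E$ for some $E$, where

$$\hat\psi_u(\nu)=\hat f_0(\nu)\prod_{v\le u}g_v(\omega^{(v)}+\nu).$$

**Localization.** We bound the error of this replacement. For complex $|\nu|\le K^{-1/2}$, we have $|\omega^{(v)}+\nu|^2\le C/t_v$. Lemma 3.2(b) gives

$$\mathbb E\big|e^{\mathbf i\nu t_v}g_v(\omega^{(v)}+\nu)\big|^2\le C/t_v.$$

By independence these bounds multiply. Apply Cauchy's estimates to the product on $|\nu|\le1/W$, then Leibniz's rule and Plancherel's theorem. For every fixed $N$, we get

$$\mathbb E\int|\theta-k_{u+1}|^{2N}|\psi_u(\theta)|^2d\theta\le C_NW^{2N}\prod_{v\le u}\frac C{t_v},$$

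where $C$ is independent of $N$. For $u<l$, the part of $\psi_u$ outside the stage of $k_{u+1}$ thus has expected squared norm at most $C_NK^{-2N\delta}\prod_{v\le u}C/t_v$. On the remaining part, the replacement is exact.

Each later factor $g_v(\Omega)$ is independent of this error. By (10) and the spectral theorem, it multiplies the expected squared norm by at most $C/t_v$. Telescoping over the jumps bounds the expected squared error of a path by

$$C_Nl^2K^{-2N\delta}\prod_{v\le l}C/t_v.$$

When we sum this over kept paths, each round contributes a bounded factor, because $\sum_{\varepsilon m\le t\le m}1/t\le C$. The total is at most $C_NK^{C-2N\delta}$, which is $O(K^{-2})$ for large $N$. Hence

$$\mathbb E\|F(z_K)\|^2\ge\frac12\int|\hat f_0(\nu)|^2\sum_{\text{kept}}\Big(\frac{2h_1^2}n\Big)^l\prod_{u=0}^l\mathbb E|g_u(\omega^{(u)}+\nu)|^2\,d\nu-O(K^{-2}).\tag{18}$$

**Summation.** Fix a real $|\nu|\le1/W$. With $m=K-k_u$, we have $(\omega^{(u)}+\nu)^2=(1+o(1))c/m$ uniformly. By Lemma 3.2(a), the factor $\mathbb E|g_u|^2$ equals

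- $(1+o(1))\kappa(c/m)e^{-ct_u/m}$ for the first gap of a round;
- $q^{t_u-1}+o(1)$ for the other gaps of a round;
- $(1+o(1))ce^{-c}/m$ for the final gap.

Let $U(m)$ be the total weight of the kept continuations from the start, or from the end of a round, with $m$ steps left. We claim that

$$U(m)\ge\tfrac12ce^{-c}\,m_*^{\beta-1}m^{-\beta}.$$

For $\varepsilon m_*\le m\le m_*$, this follows from the final gap. For $m>m_*$, use induction and sum over one round. The first label contributes $h_1^2$, and each further label contributes $(1-2/n)h_1^2$. The sum over $x=(K-k')/m$ is a Riemann sum for the integral in (16), from which only an $o(1)$ fraction of the points is excluded. We obtain the claimed bound multiplied by $\Gamma-o(1)\ge1$.

The sum in (18) is $U(K)$, so $\mathbb E\|F(z_K)\|^2\ge c_0K^{-(1+\beta)/2-4\delta}$. □

### 4.3 Lipschitz components

**Theorem 4.2** *Let $n\ge2$, $0<h<h_*$ and $\gamma>\alpha(\sigma)$. There are instances, one for each sufficiently large $K$, that satisfy Assumption 1, have as $F$ the operator of a bilinear game, and obey*

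$$\mathbb P\big(\|F(z_K)\|^2\ge L^2K^{-\gamma}\big)\to1\qquad(K\to\infty).$$

**Remark 4.2** Under Assumption 1, $\|F(z)\|$ equals the gap function of [2] restricted to the unit ball around $z^*$. The theorem therefore also bounds the gap at the last iterate from below.

Nonlinear components can read the exact iteration number from the iterate. We prescribe their values along the trajectories and then show that these values have a Lipschitz extension.

Let $\pi_k$ be the largest $j<k$ with $B_j=1$, or $0$ if there is none. Then $w_{k-1}=z_{\pi_k}$, and $T_k=k-\pi_k$ is the age of the snapshot. Let $O_i$ rotate each coordinate plane of $\mathbb R^{2G}$ by $2\pi i/n$, so that $\sum_iO_i=0$. The following source of noise is constructed in the appendix.

**Lemma 4.1** *Let $0<\sigma'<\sigma$. There are $h_1<h$, integers $\ell,G$, and a map $\Psi:\mathbb Z\times\mathbb R^{2G}\to\mathbb R^{2G}$ with the following properties. It is $h_1$-Lipschitz for the Euclidean metric, $\Psi(t,\cdot)=0$ unless $0<t<\ell$, and the martingale*

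$$x_0=0,\qquad x_{t+1}=x_t+O_{i_t}\big(\Psi(t,x_t)-\Psi(\pi_t,x_{\pi_t})\big)\tag{19}$$

*satisfies $\mathbb E\|x_\ell\|^2\ge\sigma'\ell$.*

*Proof of Theorem 4.2* **Construction.** Fix $\beta$ with $\alpha(\sigma)<\beta<\min\{1,\gamma\}$. Choose $\sigma'<\sigma$ and $c>0$ such that

$$\Gamma:=\sigma'\int_0^1ce^{-c(1-x)}x^{-\beta}dx>1,$$

and apply Lemma 4.1. Put $m_0=\lceil e^{\sqrt{\log K}}\rceil$, $M=K+m_0$, $T=\lceil\log^2K\rceil$ and $\varepsilon=(1-\beta)e^{-c}$. The notation $\tilde O$ hides fixed powers of $\log K$, so $\tilde O(m_0^{-1/2})=o(1)$.

The space has one block $\mathbb C^{2G}$ for each integer $0\le j\le K/\ell$, with parameters

$$t_j=j\ell,\qquad\omega_j^2=\frac c{M-t_j},\qquad v_j^2=\varepsilon M^{-\beta}(M-t_j)^{\beta-1}.$$

There is also a seed block $\circ$, with $t_\circ=0$, $\omega_\circ=\omega_0$ and $v_\circ=1$. Let $F$ multiply block $j$ by $\mathbf i\omega_j$. In real and imaginary parts, this is a bilinear game. Let $z_0$ be a real unit vector $X_\circ$ in the seed block, and put $Y_\circ=0$.

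For $j\ne\circ$, run a copy $x^j$ of (19) with the variables $(B_{t_j+t},i_{t_j+t})$. For $t_j\le k<t_{j+1}$, let $\eta_k$ equal $v_j\Psi(k-t_j,x^j_{k-t_j})$ in block $j$ and zero elsewhere. Define $z_k$ by (6) with

$$\xi_k=-O_{i_k}(\eta_k-\eta_{\pi_k}),$$

where the rotations act blockwise. Block $j$ of $-\xi_{t_j+t}$ is then $v_j(x^j_{t+1}-x^j_t)$. Put

$$X_j=x^j_{\ell+T},\qquad Y_j=\sum_{t<\ell+T}t\,(x^j_{t+1}-x^j_t),\qquad\chi=\mathbb E\|X_j\|^2\ge\sigma'\ell.$$

The vectors $X_j,Y_j$ are real. Each of the sequences $\|X_j\|^2$, $\langle X_j,Y_j\rangle$ and $\min\{T_k,T\}$ is bounded by $\tilde O(1)$ and splits into $\tilde O(1)$ independent families. For any of these sequences $(\zeta_j)$ and deterministic weights $W_j$, Hoeffding's inequality applied to each family gives

$$\Big|\sum_jW_j(\zeta_j-\mathbb E\zeta_j)\Big|=\tilde O\Big(\big(\textstyle\sum_jW_j^2\big)^{1/2}\Big)\tag{20}$$

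with probability at least $1-K^{-3}$. We use $O(K^2)$ such estimates: all unweighted interval sums, and the weighted sums in (23) below. Let $\mathcal E$ be the event that they all hold and that $T_k\le T$ for $k\le K$. Then $\mathbb P(\mathcal E)\to1$. From now on we work on $\mathcal E$.

**The iterates.** Fix a block and omit its index from $\omega,v,X,Y$ and the iterates. Put $\lambda=(1+\mathbf i\omega)^{-1}$ and $y_k=z_k-\mathbf i\omega r_k$. From (6),

$$y_{k+1}=\lambda(y_k-\xi_k+\omega^2r_{k+1}),\qquad r_k=-\mathbf i\omega T_kw_{k-1}-\sum_{t=\pi_k}^{k-1}(\mathbf i\omega r_t+\xi_t).\tag{21}$$

Let $Z=\max_{k\le K}\|z_k\|$. The noise vanishes from time $t_j+\ell+T$ on. By the second identity, $r_k=\tilde O(\omega Z)$ after $T$ more steps. After another $T$ steps,

$$r_k=-\mathbf i\omega T_ky_k+\tilde O(\omega^2Z).$$

Since $(K-t_j)\omega^2\le c$, summing the first identity gives $Z\le\tilde O(v)+\tilde O(\omega Z)$, and hence $Z=\tilde O(v)$. It also gives $y_k=v\lambda^{k-t_j}(X+\tilde O(\omega))$ once the noise has vanished. Substituting these estimates back into the sum yields

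$$z_k=v\lambda^{k-t_j}\Big(X+\mathbf i\omega Y-\mathbf i\omega^3X\sum_{t_j<t\le k}T_t+\tilde O(\omega^2)\Big),\qquad k\ge t_j+\ell+3T.$$

By (20), the sum of the ages is $(k-t_j)/p+\tilde O(1/\omega)$. With $\mu_j=e^{-\mathbf i\omega_j^3/p}/(1+\mathbf i\omega_j)$, block $j$ therefore satisfies

$$z_k^j=v_j\mu_j^{k-t_j}\big(X_j+\mathbf i\omega_jY_j+\tilde O(\omega_j^2)\big),\qquad t_j+\ell+3T\le k\le K.\tag{22}$$

The seed has no noise, so (22) holds there for all $k\ge0$. For $j\ne\circ$ and $t_j\le k<t_{j+1}$, (21) gives $z_k^j=v_j(x^j_{k-t_j}+o(1))$.

**The residual.** Fix $l\le K$, and call a block *old* if it is the seed or $t_j\le l-\ell-3T$. Put $m=M-l$ and

$$W_j=\omega_j^2v_j^2|\mu_j|^{2(l-t_j)},\qquad V=W_\circ+\chi\sum_{\text{old }j\ne\circ}W_j.$$

For old $j\ne\circ$, we have $W_j\ge\varepsilon M^{-\beta}f(M-t_j)$, where $f(x)=cx^{\beta-2}e^{-c(1-m/x)}$. On $[m,\infty)$, the logarithmic derivative of $f$ is $O(1/m)$. Also

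$$\sigma'\int_m^\infty f=\Gamma m^{\beta-1},\qquad\varepsilon M^{-\beta}\int_M^\infty f\le\frac{ce^{-c}}M\le W_\circ.$$

Comparing the sum with the integral gives $V\ge(\Gamma-o(1))\varepsilon M^{-\beta}m^{\beta-1}$. In particular, $W_j\le CV/m_0$ for old $j\ne\circ$. Since $\sum_{\text{old}}W_j\le CV$, (20) gives

$$\sum_{\text{old}}W_j\|X_j\|^2=(1+o(1))V,\qquad\sum_{\text{old}}W_j\langle X_j,Y_j\rangle=D_l+o(V),\tag{23}$$

where $D_l$ is deterministic. Taking $l=K$ in (22) and (23), we obtain

$$\|F(z_K)\|^2\ge(1-o(1))V\ge K^{-\beta-o(1)}.$$

**Interpolation.** It remains to realize this process by Algorithm 1. Take $l\le k\le K$ and two outcomes in $\mathcal E$, marking the second by primes. We show that

$$\|\eta_k-\eta'_l\|\le(h_1+o(1))\|z_k-z'_l\|.\tag{24}$$

Let $v=v_{\lfloor k/\ell\rfloor}$, and let $\Lambda$ be a sufficiently large fixed power of $\log K$. Since $v_j$ increases with $j$, both $\|\eta_k\|$ and $\|\eta'_l\|$ are at most $h_1\ell v$.

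Suppose first that $k-l\ge\Lambda$. The nonseed blocks with $k-\Lambda\le t_j\le k-\ell-3T$ vanish in $z'_l$. By (20) and (22), their total squared norm in $z_k$ is at least $(1-o(1))\sigma'\Lambda v^2$. This exceeds $(2\ell v)^2$, and (24) follows.

Now let $\Delta=k-l<\Lambda$. Then $V\ge v^2$, because $\Gamma>1$. Restrict $z_k$ and $z'_l$ to the blocks that are old at time $l$, and remove the phase of $\mu_j^{l-t_j}$ in each block. By (22), the resulting vectors are

$$\begin{aligned}
a_j&=\omega_j^{-1}\sqrt{W_j}\,\big(X_j+\mathbf i\omega_j(Y_j-\Delta X_j)+\tilde O(\omega_j^2)\big),\\
a'_j&=\omega_j^{-1}\sqrt{W_j}\,\big(X'_j+\mathbf i\omega_jY'_j+\tilde O(\omega_j^2)\big).
\end{aligned}$$

Consider $\Theta(a)=\sum_j\omega_j\langle\operatorname{Re}a_j,\operatorname{Im}a_j\rangle$. If $\Delta\ge1$, then (23) gives $\Theta(a')-\Theta(a)=(1+o(1))\Delta V$. The norm $\|\nabla\Theta(a)\|=\|\Omega a\|$ is $(1+o(1))\sqrt V$ at both points. By convexity, it is at most this large on the segment between them. Consequently,

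$$\|a-a'\|\ge(1-o(1))\Delta v,\tag{25}$$

and this is trivial for $\Delta=0$.

If $\lfloor k/\ell\rfloor\ne\lfloor l/\ell\rfloor$, then $\Psi(0,\cdot)=\Psi(\ell,\cdot)=0$ gives $\|\eta_k\|+\|\eta'_l\|\le h_1v\Delta$. So (25) implies (24).

Otherwise let $j$ be the common value, and let $x,x'$ be the two states of $x^j$. Then

$$\|\eta_k-\eta'_l\|^2\le h_1^2v^2(\Delta^2+\|x-x'\|^2).$$

These states belong to a finite set independent of $K$, so $\|z_k^j-z_l'^j\|\ge(1-o(1))v\|x-x'\|$. Block $j$ is not old. Adding its squared contribution to that of (25) proves (24).

By (24), the assignment $z_k\mapsto\eta_k$ on $\mathcal E$ is well defined. Kirszbraun's theorem extends it to a deterministic $(h_1+o(1))$-Lipschitz map $N$. Set $F_i=F-O_iN$. These components have mean $F$, and they are $h$-Lipschitz for large $K$ because $\|\Omega\|\to0$. By induction on $k$, Algorithm 1 produces the constructed iterates on $\mathcal E$. □

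## 5 Conclusion

We found the critical constant step size and the worst-case last-iterate exponents of VR-FoRB on unconstrained bilinear games. The loss relative to the deterministic method comes from sampling noise that moves error to higher frequencies. Its size depends on how accurately the components can infer time from the iterate.

We do not determine the exact exponent for nonlinear or constrained monotone problems, where Theorem 4.2 provides only a lower bound on the residual. For bilinear components and a fixed even $n$, the small gap between $\sigma_n$ and $\sigma$ also remains.

## 6 Appendix

### 6.1 Proof of Lemma 2.1

Taking $c=1$ gives $H(\beta)\ge1/(e(1-\beta))$. Since $ce^{-c(1-x)}\le1/(e(1-x))$ and $x^{-\beta}-1\le(1-x)x^{-\beta}$, we also have $H(\beta)\le1+1/(e(1-\beta))$.

The function $H$ is finite, nondecreasing and convex, hence continuous on $[0,1)$, and $H(0)=1$. For $\beta>0$, the inequality $x^{-\beta}\ge1+\beta(1-x)$ bounds the integral in (4) below by $1+\beta/c-O(e^{-c})$ as $c\to\infty$. So $H(\beta)>1$, and convexity makes $H$ strictly increasing. Thus $H$ maps $[0,1)$ bijectively onto $[1,\infty)$. The two bounds above give (5). □

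### 6.2 Proof of Lemma 3.2

For complex $\omega$, the expectations of $(a,b,u,v)$ evolve by a real matrix $M_\omega$ that is polynomial in $\operatorname{Re}\omega$ and $\operatorname{Im}\omega$. The matrix $M_0$ preserves $a+b+2u=|z|^2$ and multiplies $b,u,v$ by $q$.

For small $\omega$, there is therefore a simple real eigenvalue $\lambda$ near $1$, with a smooth spectral projection $\Pi_\omega$, and

$$M_\omega^t=\lambda^t\Pi_\omega+\frac1{2\pi\mathbf i}\oint_{|\zeta|=\vartheta}\zeta^t(\zeta-M_\omega)^{-1}d\zeta.$$

The integral term differs from its value at $\omega=0$ by $O(|\omega|\vartheta^t)$. At $\omega=0$, it contributes $|r_0|^2q^t$ to $b$ and zero to $a+b+2u$.

Normalize the leading eigenvector by $a=1$. Its other entries are $O(|\omega|)$, and $\Pi_\omega$ maps either initial moment vector to $1+O(|\omega|)$ times this eigenvector. For real $\omega$, the eigenvalue equations from (8) give, in order,

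$$v=-\frac\omega p+O(\omega^2),\qquad u=-\frac{\omega^2}{p^2}+O(|\omega|^3),\qquad b=\kappa\omega^2+O(|\omega|^3).$$

Hence $\lambda=1+p(b+2u)=1-\omega^2+O(|\omega|^3)$, which proves (a).

For complex $\omega$, (6) gives $(\lambda-q)(u+\mathbf iv)=-\mathbf i\omega+O(|\omega|^2)$ and $(\lambda-q)b=O(|\omega|^2)$. Thus $b=O(|\omega|^2)$ and $\lambda=1+p(b+2u)=1+2\operatorname{Im}\omega+O(|\omega|^2)$. This proves (b). □

### 6.3 Proof of Lemma 4.1

Choose $h_0<h$ and $G$ such that $\kappa h_0^2\sum_{g=0}^{G-1}(h_0^2/p)^g>\sigma'$. Choose $\varepsilon\in(0,1)$ with $h_1:=h_0(1+\varepsilon\sqrt G)<h$.

Let $d(t)=\max\{0,\min\{t,\ell-t\}\}$, and let $P_t$ project $\mathbb R^2$ onto the centered disc of radius $\varepsilon d(t)$. For a fixed unit vector $e\in\mathbb R^2$ and $x=(x^1,\dots,x^G)\in(\mathbb R^2)^G$, set

$$\Psi(t,x)=h_0\big(d(t)e,\ P_tx^1,\dots,P_tx^{G-1}\big).$$

This map is $h_1$-Lipschitz and vanishes unless $0<t<\ell$.

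Put $D_t^g=x_t^g-x^g_{\pi_t}$ and $D^0_t=0$. Then

$$D^g_{t+1}=(1-B_t)D_t^g+(x^g_{t+1}-x^g_t),\qquad\|x^g_{t+1}-x^g_t\|\le\|D_t^{g-1}\|+T_t.$$

By Minkowski's inequality,

$$\|D^g_{t+1}\|_{L^4}\le q^{1/4}\|D^g_t\|_{L^4}+\|D^{g-1}_t\|_{L^4}+\|T_t\|_{L^4}.$$

Induction on $g$ bounds the fourth moments of all $D_t^g$ and all increments, uniformly in $t$ and $\ell$. In particular, $\mathbb E\|x_\ell\|^2\le C\ell$. By Doob's inequality, $\max_{t\le\ell}\|x_t\|\le\ell^{2/3}$ with probability $1-o(1)$ as $\ell\to\infty$.

Let $t\in[0,\ell]$ be at distance at least $\ell^{3/4}$ from $\{0,\ell/2,\ell\}$. With probability $1-o(1)$, uniformly in $t$, the projections at times $t$ and $\pi_t$ are inactive and $|d(t)-d(\pi_t)|=T_t$. The fourth moment bounds make the complementary event negligible. Also $\mathbb ET_t^2=\kappa+o(1)$. Writing $b_t^g=\mathbb E\|x^g_{t+1}-x^g_t\|^2$, we obtain

$$b_t^1=\kappa h_0^2+o(1),\qquad b_t^{g+1}=h_0^2\,\mathbb E\|D_t^g\|^2+o(1).$$

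For all $t$, we have $\mathbb E\|D^g_{t+1}\|^2=q\,\mathbb E\|D_t^g\|^2+b_t^g$. By induction on $g$, it follows that $b_t^g=\kappa h_0^2(h_0^2/p)^{g-1}+o(1)$ at distance at least $g\ell^{3/4}$ from those three points. The increments are orthogonal, so

$$\frac{\mathbb E\|x_\ell\|^2}\ell\to\kappa h_0^2\sum_{g=0}^{G-1}(h_0^2/p)^g>\sigma'.$$

Any sufficiently large $\ell$ has the required property. □
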